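\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\stmt}[1]{\medskip\noindent\textbf{#1}:}

\title{Partially Linear Regression using Network Data when Links are Formed Strategically}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Auerbach (2022) shows that network data can control for an unobserved confounder in a partially linear regression, provided that links are independent given the agents' types. This paper removes that proviso. The network may be any pairwise stable equilibrium of a dense network formation game. The payoffs, the network statistics that enter them, and the equilibrium selection rule are all unknown, and the externalities may be of any strength. I show that every equilibrium is approximately a latent space model with a bounded number of additional, endogenous dimensions. The slope is identified if selection is independent of the regressors and errors given the types, and may not be identified otherwise. When the model is smooth, a least squares estimator is root-$n$ consistent and asymptotically normal, with the same variance as if the confounder were observed.
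\end{abstract}

\section{Introduction}

People choose their connections with an eye to the connections of others. A student may befriend a classmate because the two are alike, but also because the classmate is popular or because they have friends in common. Motives of the second kind make network formation a game, often one with very many equilibria.

This complicates a common use of network data. Suppose that enrollment in a tutoring program and grades both depend on an unobserved trait. If the trait also shapes friendships, one may hope to control for it by comparing students who are linked in similar ways. Auerbach (2022) justifies this idea without a parametric model, by matching agents on columns of the squared adjacency matrix. His argument assumes that links are independent conditional on agent characteristics, as do the related arguments of Arduini et al.\ (2015), Johnsson and Moon (2021), and Zeleneev (2026). In a game, identical students can end up in very different positions, and each link can depend on every shock.

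One response is to specify the game and estimate it jointly with the outcome, as in Badev (2021). But learning about such games is difficult even when all characteristics are observed (Mele 2017, de Paula et al.\ 2018, Sheng 2020). Gao et al.\ (2026) have recently obtained identification results that allow for unobserved heterogeneity, when payoffs are linear in known statistics and the heterogeneity is additive.

This paper shows that the game need not be specified, solved, or estimated. I first describe the structure that all of its equilibria share (Lemmas 1 and 2). I then show that the slope is identified under conditions which, without externalities, are implied by those of Auerbach (Proposition 2). The main result, Proposition 3, is that under smoothness conditions nothing is lost to first order from not knowing the types, the game, or the equilibrium. A polynomial-time estimator has the limit distribution that Robinson (1988) obtains with an observed confounder, and the usual robust standard errors are valid. For comparison, with independent links Auerbach (2021) obtains the root-$n$ rate when there are finitely many link functions. Under a H\"older condition he obtains a normal limit around a pseudo-true value, with a bias correction that rests on a high-level assumption.

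Two limitations of Auerbach's framework remain. The network is dense, and the regressors of interest are related to it only through the types. In addition, the social influence terms are estimated here in mean square over agents, not uniformly.

\section{Framework}

\subsection{Model}

There are $n$ agents. Agent $i$ has an outcome $y_i$, a row vector of regressors $x_i\in\mathbb R^k$, and an unobserved type $w_i$ in a measurable space $W$. They satisfy
\begin{equation}\label{reg}
y_i=x_i\beta+\lambda(w_i,s_i)+\varepsilon_i ,
\end{equation}
where $\lambda$ is an unknown measurable function and $s_i$, defined below, describes the agent's position in the network. I call $\lambda_i:=\lambda(w_i,s_i)$ social influence. The data are $\{y_i,x_i\}_{i=1}^n$ and a symmetric binary adjacency matrix $D$ with zero diagonal.

The value of a link between $i$ and $j$ depends on a vector of network statistics $S_{ij}\in[-1,1]^m$. Its $l$th entry is
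\begin{equation}\label{stat}
S_{ij,l}=\frac1{n^v}\sum_{t\in\{1,\dots,n\}^v}A_l(t)\prod_{a\in I_l}D_{it_a}\prod_{a\in J_l}D_{jt_a}.
\end{equation}
The integers $m,v$ and the sets $I_l,J_l\subseteq\{1,\dots,v\}$ are fixed. The weights $A_l(t)\in[-1,1]$ may depend in any way on the network and the types. The entries with $J_l=\emptyset$ do not depend on $j$, and they make up $s_i$.

This class is large. With $v=1$ and $A_l=1$, it contains the normalized degrees of $i$ and $j$ and their fraction of common friends. Taking $A_l$ to be a product of entries of $D$ gives the density of any subgraph rooted at $i$, or at $i$ and $j$ with no edge between the roots. The weight $A_l(t)=g(w_t)$ gives the total of an unobserved trait among an agent's friends. Katz--Bonacich centrality, $c_i=1+\frac\alpha n\sum_tD_{it}c_t$ with $0<\alpha<1$, is an affine function of the statistic with $A_l(t)=(1-\alpha)c_t$.

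Let $F:W^2\times[-1,1]^m\to[0,1]$ and $P_{ij}:=F(w_i,w_j,S_{ij})$ for all $i$ and $j$. Given shocks $\eta_{ij}$, I call the network \emph{stable} if
\begin{equation}\label{stable}
\ind\{\eta_{ij}\le P_{ij}-n^{-1/3}\}\le D_{ij}\le\ind\{\eta_{ij}\le P_{ij}+n^{-1/3}\}\qquad\text{for all }i\ne j .
\end{equation}
When $P_{ij}-\eta_{ij}$ is the joint surplus from the link, this includes every network that is pairwise stable with transfers (Bloch and Jackson 2006). The slack allows for small errors in optimization. The researcher knows none of $F$, $m$, $v$, $I_l$, $J_l$, and $A$. The model of Auerbach (2022) is the case with no slack in which $F$ and $\lambda$ do not depend on the statistics.

\stmt{Assumption 1}
\begin{itemize}
\item[(i)] $\{x_i,w_i,\varepsilon_i\}_{i=1}^n$ is i.i.d., $x_i$ and $\varepsilon_i$ have finite fourth moments, and $E[\varepsilon_i|x_i,w_i]=0$. The symmetric matrix $\eta$ is independent of this sequence and has i.i.d.\ standard uniform entries above the diagonal.
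\item[(ii)] $F$ is measurable and $L$-Lipschitz in its third argument. $W$ is totally bounded under $\bar d(u,u'):=\sup_{\tau,s}|F(u,\tau,s)-F(u',\tau,s)|$.
\item[(iii)] $D$ is stable.
\item[(iv)] $(D,A)$ is independent of $\{x_i,\varepsilon_i\}_{i=1}^n$ conditional on $\{w_i\}_{i=1}^n$.
\end{itemize}

The constant $L>0$ is arbitrary. Without externalities, total boundedness follows from Auerbach's continuity condition by a packing argument. Part (iii) presumes that a stable network exists, as it does when links are strategic complements or the game has a potential. Part (iv) holds if the equilibrium is selected by any function of the types, the shocks $\eta$, and an independent randomization device. That function may change with $n$ and need not treat agents symmetrically.

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|_{\op}$ is the spectral norm. For $p,p'\in\mathbb R^n$, let $\langle p,p'\rangle:=n^{-1}\sum_tp_tp'_t$ and $\|p\|^2:=\langle p,p\rangle$. The $i$th rows of $D$ and $P$ are $D_i$ and $P_i$. Constants $C$ may change from line to line. They never depend on $n$ or on the equilibrium.

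\subsection{Identification}

\subsubsection{Non-identification under endogenous selection}

The game changes with $n$, so I use an asymptotic notion of identification. Call two structures indistinguishable if the total variation distance between their distributions of the data tends to zero. A parameter that has a consistent estimator takes the same value in indistinguishable structures.

An example shows what strategic interaction can do. Suppose that all agents have the same type and $S_{ij}$ is the fraction of common friends. Let $F=F_0(S_{ij})$, where $F_0$ is smooth and nondecreasing, equal to $1/4$ below $7/32$, and equal to $3/4$ above $9/32$. Give the agents i.i.d.\ uniform labels $\sigma_i\in\{-1,1\}$, independent of $\eta$, and set
\begin{equation}\label{example}
D^\sigma_{ij}=\ind\{\eta_{ij}\le 1/2+\sigma_i\sigma_j/4\}\ind\{i\neq j\}.
\end{equation}
By Hoeffding's inequality, $S_{ij}=1/4+\sigma_i\sigma_j/16+o_p(1)$ uniformly over $i\ne j$. So $D^\sigma$ is stable with probability approaching one. Identical agents can therefore divide into two communities in exponentially many ways, and no continuity condition on $F$ makes an agent's links a function of her type. If the division may respond to the outcomes, the slope cannot be learned.

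\stmt{Proposition 1} There are two indistinguishable structures, with $\beta=0$ and $\beta=1$. The first satisfies Assumption 1 and Assumptions 2--4 below. The second satisfies all of these except Assumption 1(iv).

\subsubsection{Agent roles}

The matrix $P$ is not a matrix of conditional link probabilities, since it depends on the shocks through $D$. The first lemma says that it can nevertheless be used as one.

\stmt{Lemma 1} Suppose Assumption 1(i)--(ii). With probability approaching one, every pair $(D,A)$ that satisfies \eqref{stable} has
\[
\|D-P\|_{\op}\le Cn^{2/3}\log^2n .
\]

The second lemma compares the rows of $P$ with the types. Define the network distance between two types, and its sample analogue, by
\begin{align*}
d(u,u')^2&:=E\Big[\inf_s\big(F(u,w_1,s)-F(u',w_1,s)\big)^2\Big],\\
d_n(u,u')^2&:=\frac1n\sum_{t=1}^n\inf_s\big(F(u,w_t,s)-F(u',w_t,s)\big)^2 ,
\end{align*}
where $s$ ranges over $[-1,1]^m$. Two types are distant if they would link differently when facing the same externalities. The triangle inequality for $d$ is not needed. In an index model $F=\Lambda(f(u,\tau),s)$, where the derivative of $\Lambda$ in its first argument lies between two positive constants, $d$ is equivalent to Auerbach's distance $\|f(u,\cdot)-f(u',\cdot)\|_2$ however strong the externalities are.

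\stmt{Lemma 2} Suppose Assumption 1(ii) and let $K:=\lfloor4L^2mv^2\rfloor$. For every $(D,A)$ there are points $z_i$ in the unit ball of $\mathbb R^K$ and numbers $e_i\ge0$, with $\sum_ie_i^2\le C\|D-P\|_{\op}^2/n$, such that for all $i$ and $j$
\begin{itemize}
\item[(i)] $\|P_i-P_j\|\le2\bar d(w_i,w_j)+C(|z_i-z_j|+e_i+e_j)$,
\item[(ii)] $d_n(w_i,w_j)+|s_i-s_j|\le C(\|P_i-P_j\|+e_i+e_j)$.
\end{itemize}

I call $z_i$ the agent's role. By Lemma 1, the root mean square of the $e_i$ is at most $Cn^{-1/3}\log^2n$ in every equilibrium. Up to this error, part (i) says that an agent's linking behavior is determined by her type and $K$ further numbers. Part (ii) says that her linking behavior still reveals her type. Agents who link alike face the same externalities, so any difference in their types would show up in their links.

The closest precedents for part (i) concern exponential random graphs, which Appendix Section A.1 brings into the framework. Building on Chatterjee and Diaconis (2013), Eldan and Gross (2018) approximate these graphs to accuracy $\epsilon$ by mixtures of blockmodels, with a number of blocks exponential in $\epsilon^{-2}$. With a single type, part (i) sorts the rows of $P$ into $O(\epsilon^{-K})$ blocks. This polynomial bound is what makes root-$n$ estimation possible below. The argument is analogous to that for determining modes in fluid dynamics (Foias and Prodi 1967).

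\subsubsection{Identification of the regression model}

Let $\mu(w_i):=E[x_i|w_i]$ and $\xi_i:=x_i-\mu(w_i)$.

\stmt{Assumption 2} $\Xi:=E[\xi_i'\xi_i]$ is positive definite.

\stmt{Assumption 3} $\lambda$ is bounded. For every $\epsilon>0$ there is a $\delta>0$ such that $d(u,u')+|s-s'|\le\delta$ implies $|\lambda(u,s)-\lambda(u',s')|\le\epsilon$.
\medskip

These are the counterparts of Auerbach's Assumptions 2 and 3. Both concern primitives of the model, not the equilibrium. His empirical codegree distance is
\[
\hat\delta_{ij}:=\Big(\frac1n\sum_{t=1}^n\langle D_t,D_i-D_j\rangle^2\Big)^{1/2}.
\]
I use it to form $M_n$ groups by farthest-point clustering (Gonzalez 1985). Make agent 1 a center. Repeatedly add as a center an agent farthest from the existing centers, until there are $M_n$. Then assign each agent to a nearest center, breaking ties by index. This procedure has the following property.
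\begin{equation}\label{far}
\parbox{0.85\textwidth}{If the agents can be split into at most $M_n$ sets of diameter at most $h$, then every group has diameter at most $2h$.}
\end{equation}
Indeed, if an agent were farther than $h$ from every center, she and the centers would be $M_n+1$ agents at mutual distances above $h$.

Regress $y_i$ on $x_i$ and group dummies. Let $\tilde\beta$ be the slope and $\tilde\lambda_i$ the fitted effect of $i$'s group.

\stmt{Proposition 2} Suppose Assumptions 1--3, $M_n\to\infty$, and $M_n/n\to0$. Then $\tilde\beta\to_p\beta$ and $n^{-1}\sum_i(\tilde\lambda_i-\lambda_i)^2\to_p0$. In particular, $\beta$ is identified.
\medskip

The proof passes from codegree distance to $\|P_i-P_j\|$ by the orthogonality argument of Lov\'asz (2012, Theorem 13.27) and Auerbach (2022, Lemma 1). That argument requires each agent to have many similar peers. An equilibrium need not provide them, but Lemma 2(i) shows that few agents go without.

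\subsection{Estimation}

\subsubsection{Estimators}

Group dummies generally leave too much bias for inference. The following estimator removes it.
\begin{enumerate}
\item Let $\omega_1,\dots,\omega_r$ be the eigenvalues of $D$ that exceed a threshold $T_n$ in absolute value, with orthonormal eigenvectors $\psi_1,\dots,\psi_r$. Set
\[
\hat z_i:=n^{-1/2}(\omega_1\psi_{1i},\dots,\omega_r\psi_{ri}).
\]
\item Form $M_n$ groups by farthest-point clustering in the distance $|\hat z_i-\hat z_j|$.
\item Regress $y_i$ on $x_i$ and, separately for each group, all monomials in $\hat z_i$ of degree at most $q_n$.
\end{enumerate}
Let $\Pi$ be the orthogonal projection on the span of the controls in step 3. Stack the observations in $y$ and $x$, and let $\hat x:=(I-\Pi)x$. The estimators are
\[
\hat\beta:=(\hat x'\hat x)^{-1}\hat x'y,\qquad\hat\lambda:=\Pi(y-x\hat\beta).
\]
With $\hat\varepsilon:=y-x\hat\beta-\hat\lambda$ and $\hat\Xi:=\hat x'\hat x/n$, the variance estimator is
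\[
\hat V:=\hat\Xi^{-1}\Big(\frac1n\sum_{i=1}^n\hat x_i'\hat x_i\hat\varepsilon_i^2\Big)\hat\Xi^{-1}.
\]

\subsubsection{Asymptotic normality}

\stmt{Assumption 4}
\begin{itemize}
\item[(i)] $W$ is a compact subset of $\mathbb R^\kappa$. The functions $F(\cdot,\tau,\cdot)$, $\lambda$, and $\mu$ extend to infinitely differentiable functions on Euclidean space. Their derivatives of each order are bounded on compact sets, uniformly in $\tau$.
\item[(ii)] $d(u,u')>0$ for distinct $u,u'\in W$. Also $E[\inf_s(\nabla_uF(u,w_1,s)\cdot\theta)^2]>0$ for every $u\in W$ and nonzero $\theta\in\mathbb R^\kappa$.
\item[(iii)] $E[|x_i|^4+\varepsilon_i^4\,|\,w_i]$ is bounded.
\end{itemize}

Part (ii) says that distinct types have distinct preferences, both globally and to first order. In the index model it asks only that $u\mapsto f(u,\cdot)$ be injective in $L^2$ with an injective derivative. This holds for Auerbach's homophily and additive examples. It also holds for blockmodels with distinct rows, where $W$ is finite and the derivatives of the extension can be chosen freely. The types need not have a density, and their dimension $\kappa$ is arbitrary and unknown.

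\stmt{Assumption 5} $T_n=n^a$, $M_n=\lceil n^b\rceil$, and $q_n$ is the largest integer with $(r+2)^{q_n}\le n^c$, where $2/3<a<3/4$, $b>2a-1$, $c>0$, and $b+c<1$.
\medskip

One admissible choice is $(a,b,c)=(0.7,0.5,0.25)$. The same choice works for every game.

\stmt{Proposition 3} Under Assumptions 1, 2, 4, and 5,
\[
\sqrt n(\hat\beta-\beta)=\Xi^{-1}\frac1{\sqrt n}\sum_{i=1}^n\xi_i'\varepsilon_i+o_p(1)\to_d\mathcal N(0,V),\qquad V:=\Xi^{-1}E[\xi_i'\xi_i\varepsilon_i^2]\,\Xi^{-1}.
\]
Moreover, $\hat V\to_pV$ and $n^{-1}\sum_i(\hat\lambda_i-\lambda_i)^2=O_p(n^{b+c-1})$.
\medskip

The limit does not depend on the game or the selection rule, and it holds even if the network itself has no limit. The matrix $V$ is the variance of Robinson's (1988) estimator with $w_i$ observed. Under homoskedasticity it is the efficiency bound for that problem (Chamberlain 1992).

The result survives peer effects that operate through the realized network. Let $G$ be the row-normalized adjacency matrix and $\boldsymbol\lambda:=(\lambda_1,\dots,\lambda_n)'$.

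\stmt{Corollary 1} Replace \eqref{reg} by $y=x\beta+G(x\gamma_1+y\gamma_2)+\boldsymbol\lambda+\varepsilon$ with $|\gamma_2|<1$. Suppose the assumptions of Proposition 3 and $\inf F>0$. Then its conclusions about $\hat\beta$ and $\hat V$ hold.

\subsubsection{Discussion of Proposition 3}

As in Donald and Newey (1994), the bias of $\hat\beta$ is bounded by the product of two approximation errors. The main work is to show that each is $o_p(n^{-1/4})$ in root mean square. Let $\boldsymbol\mu$ stack the vectors $\mu(w_i)$.

\stmt{Lemma 3} Suppose Assumptions 1(i)--(iii), 4, and 5. For every $\epsilon>0$, with probability approaching one, $r\le n^\epsilon$ and
\[
|(I-\Pi)\boldsymbol\lambda|^2+|(I-\Pi)\boldsymbol\mu|^2\le n^{2a-1+\epsilon}.
\]

Nothing is assumed about the smoothness of the equilibrium. The proof derives it by inverting each agent's best-response equation twice. The first inversion writes $P_i$ locally as a polynomial in her type and role, so $P$ is nearly of low rank and step 1 recovers it. The second writes her type locally as a polynomial in $P_i$, so step 3 controls for it.

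The choice of clustering method also matters. An equilibrium can put $\sqrt n$ agents in an unusual role, and a poor fit for them alone could bias $\hat\beta$ at first order. Property \eqref{far} covers such agents however few they are.

The ingredients of the estimator are familiar from models with exogenous latent variables. Step 1 is singular value thresholding (Chatterjee 2015), which Xu (2018) analyzes using piecewise polynomials. Rubin-Delanchy (2020) shows that such embeddings lie near a low-dimensional set. Steps 2 and 3 are related to Bickel and Li (2007), Feng (2020), and Bonhomme et al.\ (2022). Here the latent variables include roles that are selected after the shocks are drawn.

\section{Conclusion}

In a dense network, conditional independence of links is not needed to control for unobserved types. Strategic interaction adds a bounded number of endogenous dimensions to each agent's position. A researcher who controls flexibly for position also controls for type, and in a smooth model pays no first-order price for doing so. What must be defended in an application is that the types matter for linking and that equilibrium selection is exogenous.

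The results are asymptotic, and the constants grow with $\kappa$ and $K$, so strong externalities may call for large samples. Sparse games are not covered.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arduini, T., E. Patacchini, and E. Rainone (2015). Parametric and semiparametric IV estimation of network models with selectivity. EIEF working paper.
\item Auerbach, E. (2021). Identification and estimation of a partially linear regression model using network data: Inference and an application to network peer effects. arXiv:2105.10002.
\item Auerbach, E. (2022). Identification and estimation of a partially linear regression model using network data. \emph{Econometrica} 90, 347--365.
\item Badev, A. (2021). Nash equilibria on (un)stable networks. \emph{Econometrica} 89.
\item Bickel, P. and B. Li (2007). Local polynomial regression on unknown manifolds. \emph{IMS Lecture Notes--Monograph Series} 54.
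\item Bloch, F. and M. Jackson (2006). Definitions of equilibrium in network formation games. \emph{International Journal of Game Theory} 34.
\item Bollob\'as, B. and V. Nikiforov (2004). Hermitian matrices and graphs: Singular values and discrepancy. \emph{Discrete Mathematics} 285.
\item Bonhomme, S., T. Lamadon, and E. Manresa (2022). Discretizing unobserved heterogeneity. \emph{Econometrica} 90.
\item Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica} 60.
\item Chatterjee, S. (2007). Stein's method for concentration inequalities. \emph{Probability Theory and Related Fields} 138.
\item Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. \emph{Annals of Statistics} 43.
\item Chatterjee, S. and P. Diaconis (2013). Estimating and understanding exponential random graph models. \emph{Annals of Statistics} 41.
\item de Paula, \'A., S. Richards-Shubik, and E. Tamer (2018). Identifying preferences in networks with bounded degree. \emph{Econometrica} 86.
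\item Donald, S. and W. Newey (1994). Series estimation of semilinear models. \emph{Journal of Multivariate Analysis} 50.
\item Eldan, R. and R. Gross (2018). Exponential random graphs behave like mixtures of stochastic block models. \emph{Annals of Applied Probability} 28.
\item Feng, Y. (2020). Causal inference in possibly nonlinear factor models. arXiv:2008.13651.
\item Foias, C. and G. Prodi (1967). Sur le comportement global des solutions non-stationnaires des \'equations de Navier--Stokes en dimension 2. \emph{Rendiconti del Seminario Matematico della Universit\`a di Padova} 39.
\item Gao, W., M. Li, and Z. Xu (2026). Tractable identification of strategic network formation models with unobserved heterogeneity. arXiv:2603.08634.
\item Gonzalez, T. (1985). Clustering to minimize the maximum intercluster distance. \emph{Theoretical Computer Science} 38.
\item Johnsson, I. and H. R. Moon (2021). Estimation of peer effects in endogenous social networks: Control function approach. \emph{Review of Economics and Statistics} 103.
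\item Lov\'asz, L. (2012). \emph{Large Networks and Graph Limits}. American Mathematical Society.
\item Lov\'asz, L. and B. Szegedy (2007). Szemer\'edi's lemma for the analyst. \emph{Geometric and Functional Analysis} 17.
\item Mele, A. (2017). A structural model of dense network formation. \emph{Econometrica} 85.
\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique.
\item Robinson, P. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica} 56.
\item Rubin-Delanchy, P. (2020). Manifold structure in graph embeddings. arXiv:2006.05168.
\item Sheng, S. (2020). A structural econometric analysis of network formation games through subnetworks. \emph{Econometrica} 88.
\item Xu, J. (2018). Rates of convergence of spectral methods for graphon estimation. \emph{Proceedings of the 35th International Conference on Machine Learning}.
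\item Zeleneev, A. (2026). Identification and estimation of network models with nonparametric unobserved heterogeneity. arXiv:2602.06885.
\end{list}}

\appendix
\section{Appendix}

\subsection{Stochastic best-response dynamics}

An alternative to pairwise stability, following Mele (2017), is to draw $D$ from the stationary distribution of a process in which links are revised one at a time. Condition on the types. For a pair $e=\{i,j\}$, let $\pi_e(D)$ be the probability that $D_e=1$ given the other links. Suppose that $|\pi_{ij}-P_{ij}|\le n^{-1/3}$. Suppose also that switching link $e'$ changes $\pi_e$ by at most $H_{ee'}$, where $H_{ee'}=C/n$ if the pairs share an agent and $H_{ee'}=C/n^2$ otherwise.

For large $n$ these conditions hold, with logistic $F$, when the log probability of $D$ is $\sum_{i<j}f(w_i,w_j)D_{ij}$ plus $n^2$ times a fixed linear combination of subgraph densities, up to a constant. The coefficients may be of any size.

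Propositions 2 and 3 remain true with these conditions in place of Assumption 1(iii). Their proofs use stability only through the bound in Lemma 1, so it is enough to verify that bound.

I use the following case of Chatterjee (2007, Theorem 1.5). Let $(X,X')$ be an exchangeable pair on a finite set, $\Gamma$ an antisymmetric function, and $g(X)=E[\Gamma(X,X')|X]$. If $\frac12E[|(g(X)-g(X'))\Gamma(X,X')|\,|X]\le C$, then $\Pr(|g(X)|\ge t)\le2e^{-t^2/(2C)}$.

Fix a Euclidean unit vector $\psi$ and let $c_e=2\psi_i\psi_j$. Obtain $D'$ by redrawing one uniformly chosen link from its conditional distribution, and set $\Gamma=\binom n2\sum_ec_e(D_e-D'_e)$. Then $g(D)=\psi'(D-\pi)\psi$, where $\pi$ has zero diagonal. The conditional expectation in the theorem is at most
\[
\frac12\sum_e|c_e|\Big(|c_e|+\sum_{e'}H_{ee'}|c_{e'}|\Big)\le C,
\]
because $\sum_ec_e^2\le2$ and $H$ is symmetric with bounded row sums. A union bound over a $1/4$-net of at most $9^n$ unit vectors gives $\|D-\pi\|_{\op}\le C\sqrt n$ with probability approaching one. Finally, $\|\pi-P\|_{\op}\le n^{2/3}+1$.

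\subsection{Lemmas 1 and 2}

\textbf{Proof of Lemma 1}: Condition on the types, take $n\geq3$, and let $\ell:=\log n$.

\emph{Step 1: finite approximations to $P$.} For an integer $g\ge0$, consider the arrays
\[
\tilde S_{ij,l}=4^{-g}\sum_{h=1}^{4^g}\phi_{h,l}(i)\,\phi'_{h,l}(j),\qquad\phi_{h,l},\phi'_{h,l}\in\{-1,0,1\}^n .
\]
Let $\mathcal P_g$ be the set of resulting matrices $F(w_i,w_j,\tilde S_{ij})$. This set does not depend on $\eta$.

Fix any $(D,A)$ and apply Maurey's sampling argument (Pisier 1981). Draw $t$ uniformly from $\{1,\dots,n\}^v$, and then a sign $\sigma$ with mean $A_l(t)$. The product of $\phi(i)=\sigma\prod_{a\in I_l}D_{it_a}$ and $\phi'(j)=\prod_{a\in J_l}D_{jt_a}$ has mean $S_{ij,l}$. Average $4^g$ independent draws. By Hoeffding's inequality and a union bound over the $mn^2$ entries, some realization is within $C2^{-g}\sqrt\ell$ of $S$ in every entry. So there is a $P^g\in\mathcal P_g$ with
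\[
\max_{i,j}|P^g_{ij}-P_{ij}|\le\theta_g:=C_02^{-g}\sqrt\ell ,
\]
where $C_0\ge1$ depends only on $L$ and $m$.

\emph{Step 2: a uniform deviation bound.} Let $U$ and $U'$ be nonempty sets of agents, the smaller of size $n_1$ and the larger of size $n_2$. For a nonrandom matrix $R$, let
\[
Z(R):=\sum_{i\in U,\,j\in U',\,i\ne j}\big(\ind\{\eta_{ij}\le R_{ij}\}-\Pr(\eta_{ij}\le R_{ij})\big).
\]
Suppose $R$ and $R'$ differ by at most $3\theta_g$ on $U\times U'$. After merging the terms $(i,j)$ and $(j,i)$, $Z(R)-Z(R')$ is a sum of independent centered variables bounded by $2$, with total variance at most $6n_1n_2\theta_g$. By Bernstein's inequality, for any $C_1$ there is a $C$ such that
\begin{equation}\label{bern}
|Z(R)-Z(R')|\le Cn_2\ell\,\big(2^{g/2}\sqrt{n_1}+4^g\big)
\end{equation}
except with probability at most $2\exp(-C_14^gn_2\ell)$.

The matrices in $\mathcal P_g$ have at most $3^{2m4^gn_2}$ distinct restrictions to $U\times U'$. There are at most $(n+1)^{2n_2}$ pairs $(U,U')$ with a given $n_2$. Take $C_1$ large and sum over $g$ and $n_2$. With probability approaching one, \eqref{bern} then holds for all $U$, $U'$, $g$, and $R\in\mathcal P_g$, and all $R'\in\mathcal P_{g-1}\cup\{R\pm2\theta_g\}$ within $3\theta_g$ of $R$ on $U\times U'$. Here $\mathcal P_{-1}:=\{0\}$ and constants are added entrywise. This event does not refer to $(D,A)$.

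\emph{Step 3: block sums.} On this event, take any stable $(D,A)$. Choose $g^*$ with $2^{g^*}\le n_1^{1/3}<2^{g^*+1}$, and write $\theta=\theta_{g^*}$. Since $\theta\ge n^{-1/3}$, \eqref{stable} gives
\[
\ind\{\eta_{ij}\le P^{g^*}_{ij}-2\theta\}\le D_{ij}\le\ind\{\eta_{ij}\le P^{g^*}_{ij}+2\theta\},\qquad i\neq j.
\]
Apply \eqref{bern} along the chain $0,P^0,\dots,P^{g^*},P^{g^*}\pm2\theta$. Since $Z(0)=0$, this yields $|Z(P^{g^*}\pm2\theta)|\le Cn_2n_1^{2/3}\ell$. The diagonal contributes at most $n_1$, so
\[
\Big|\sum_{i\in U,\,j\in U'}(D_{ij}-P_{ij})\Big|\le Cn_2n_1^{2/3}\ell+3n_1n_2\theta+n_1\le Cn^{2/3}\ell\sqrt{n_1n_2}.
\]

\emph{Step 4: the spectral norm.} The passage from block sums to the spectral norm is standard (Bollob\'as and Nikiforov 2004). A nonnegative Euclidean unit vector $\psi$ equals $\int_0^\infty\ind_{U(t)}dt$, where $U(t)=\{i:\psi_i>t\}$. With its entries in decreasing order,
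\[
\int_0^\infty\sqrt{|U(t)|}\,dt=\sum_{i=1}^n\psi_{(i)}\big(\sqrt i-\sqrt{i-1}\big)\le\sqrt{1+\ell}.
\]
So $|\psi'(D-P)\tilde\psi|\le Cn^{2/3}\ell(1+\ell)$ for any two such vectors. Splitting general vectors into positive and negative parts completes the proof. $\square$

\bigskip\noindent
\textbf{Proof of Lemma 2}: Hold $(D,A)$ fixed. For $p\in\mathbb R^n$, let $S_j(p)$ be the vector \eqref{stat} with each factor $D_{it_a}$, $a\in I_l$, replaced by $p_{t_a}$. Let $s(p)$ be its subvector with $J_l=\emptyset$. Define $B(u,p)\in\mathbb R^n$ by
\[
B(u,p)_j:=F(u,w_j,S_j(p)).
\]
Then $P_i=B(w_i,D_i)$ and $s_i=s(D_i)$.

Fix $j$, $l$, $a\in I_l$, and the indices $t_{-a}$ other than $t_a$. Regard $A_l(t)\prod_{a'\in J_l}D_{jt_{a'}}$ as a function of $t_a$, and call this vector $\alpha_{j,l,a,t_{-a}}\in[-1,1]^n$. Define a seminorm $N$ by
\[
N(p)^2:=v\sum_{l=1}^m\sum_{a\in I_l}\frac1{n^v}\sum_{j,\,t_{-a}}\langle\alpha_{j,l,a,t_{-a}},p\rangle^2 .
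\]
For $p,p'\in[0,1]^n$, replacing one factor at a time gives
\[
|S_{j,l}(p)-S_{j,l}(p')|\le\sum_{a\in I_l}\frac1{n^{v-1}}\sum_{t_{-a}}|\langle\alpha_{j,l,a,t_{-a}},p-p'\rangle| .
\]
By Cauchy--Schwarz, $n^{-1}\sum_j|S_j(p)-S_j(p')|^2\le N(p-p')^2$. Therefore
\begin{equation}\label{lip}
\|B(u,p)-B(u,p')\|\le LN(p-p'),\qquad|s(p)-s(p')|\le N(p-p').
\end{equation}

Write $N(p)^2=\langle p,Qp\rangle$. The matrix $Q$ is positive semidefinite with trace at most $mv^2$, so $N(p)\le C\|p\|$. At most $K$ of its eigenvalues exceed $1/(4L^2)$. If $\Pi_0$ projects on their eigenvectors, then
\begin{equation}\label{squeeze}
LN(p)\le C\|\Pi_0p\|+\tfrac12\|p\| .
\end{equation}
Let $z_i$ be the coordinates of $\Pi_0P_i$ in a $\langle\cdot,\cdot\rangle$-orthonormal basis, padded with zeros. Let $e_i:=N(D_i-P_i)$. For any $\alpha\in[-1,1]^n$,
\begin{equation}\label{test}
\sum_i\langle\alpha,D_i-P_i\rangle^2\le\|D-P\|_{\op}^2/n ,
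\end{equation}
which gives the bound on $\sum_ie_i^2$. Also $N(D_i-D_j)\le N(P_i-P_j)+e_i+e_j$.

By \eqref{lip} and \eqref{squeeze},
\begin{align*}
\|P_i-P_j\|&\le\bar d(w_i,w_j)+LN(D_i-D_j)\\
&\le\bar d(w_i,w_j)+C|z_i-z_j|+\tfrac12\|P_i-P_j\|+L(e_i+e_j).
\end{align*}
Rearranging gives (i). For (ii), note that $|s_i-s_j|\le N(D_i-D_j)$ and
\[
d_n(w_i,w_j)\le\|B(w_i,D_i)-B(w_j,D_i)\|\le\|P_i-P_j\|+LN(D_i-D_j).\quad\square
\]

\subsection{Proof of Proposition 1}

Let $\sigma_i$ and $D^\sigma$ be as in \eqref{example}. Independently across agents and of $\eta$, let $x_i=\sigma_i$ with probability $3/4$ and $x_i=-\sigma_i$ otherwise. Let $y_i=2\sigma_i+\zeta_i$, where $\zeta_i$ is independent noise, uniform on $(-1,1)$.

The first structure has $w_i=\sigma_i$, $F(u,\tau,s)=1/2+u\tau/4$, $\beta=0$, $\lambda_i=2w_i$, $\varepsilon_i=\zeta_i$, and $D=D^\sigma$. Assumptions 1--4 hold.

The second has $W=\{0\}$, $F=F_0$, $\beta=1$, $\lambda=0$, and $\varepsilon_i=y_i-x_i$. Since $E[\sigma_i|x_i]=x_i/2$, we have $E[\varepsilon_i|x_i]=0$. The extension $F_0(s)+u$ verifies Assumption 4. The selection rule computes $\sigma_i=\operatorname{sign}(x_i+\varepsilon_i)$ and chooses $D^\sigma$ if it is stable. Otherwise it chooses any stable network, and one exists by Tarski's theorem because $F_0$ is nondecreasing. Only Assumption 1(iv) fails.

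The two structures generate the same data with probability approaching one. $\square$

\subsection{Proof of Proposition 2}

In this proof $\Pi$ is the projection on the group dummies. I first show that $|(I-\Pi)\boldsymbol\lambda|^2=o_p(n)$.

\emph{Step 1: the groups are small.} We have $\hat\delta_{ij}=\|n^{-1}D(D_i-D_j)\|$. The matrix $D/n$ has Frobenius norm at most one, so at most $\epsilon^{-2}$ of its singular values exceed $\epsilon$. The vectors $n^{-1}DD_i$ are therefore within $\epsilon$ of the unit ball of a subspace of dimension at most $\epsilon^{-2}$. So the agents can be split into a number of sets depending only on $\epsilon$, each of $\hat\delta$-diameter at most $3\epsilon$ (compare Lov\'asz and Szegedy 2007). By \eqref{far}, the largest group diameter tends to zero, uniformly over $D$.

\emph{Step 2: most agents in a group have similar social influence.} Work on the event of Lemma 1 and fix $\epsilon\in(0,1)$. In this step $C$ does not depend on $\epsilon$. By Lemma 2(i) and total boundedness, the agents with $e_i\le\epsilon$ can be split into at most $J$ classes within which $\|P_i-P_j\|\le C\epsilon$. The number $J$ depends on $\epsilon$ but not on $n$.

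Keep the classes with at least $\epsilon n/J$ members. For a kept class $U$, let $\bar D_U$ be the average of the rows $D_t$, $t\in U$. For $i\in U$ and large $n$,
\[
\|\bar D_U-P_i\|\le C\epsilon+\|D-P\|_{\op}/\sqrt{n|U|}\le C\epsilon .
\]
Call $i$ regular if she is in a kept class and $|\langle\bar D_U,D_i-P_i\rangle|\le\epsilon$ for every kept $U$. By \eqref{test} and Lemmas 1 and 2, at most $\epsilon n+o(n)$ agents are not regular. For regular $i\in U$ and $j\in U'$,
\begin{align*}
\|P_i-P_j\|^2&\le\langle\bar D_U-\bar D_{U'},P_i-P_j\rangle+C\epsilon\\
&\le\langle\bar D_U-\bar D_{U'},D_i-D_j\rangle+C\epsilon\le2\sqrt{J/\epsilon}\;\hat\delta_{ij}+C\epsilon ,
\end{align*}
where the last step is Cauchy--Schwarz.

The summands of $d_n^2$ are bounded and $\bar d$-Lipschitz in $u$ and $u'$. The law of large numbers on finite nets thus gives $\sup|d_n-d|\to_p0$. By Step 1 and Lemma 2(ii), with probability approaching one, regular agents in the same group satisfy $d(w_i,w_j)+|s_i-s_j|\le C\sqrt\epsilon$.

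Approximate $\boldsymbol\lambda$ on each group by its value at one regular member, or by zero if there is none. By Assumption 3, the mean squared error is at most $o(1)$ plus a quantity that tends to zero with $\epsilon$. This proves the claim.

\emph{Step 3: least squares.} Let $\mathcal F$ be generated by the types, $D$, and $A$. Given $\mathcal F$, the objects $\Pi$, $\boldsymbol\lambda$, and $\boldsymbol\mu$ are fixed. By Assumption 1(iv), the pairs $(\xi_i,\varepsilon_i)$ are conditionally independent and centered, with distributions determined by $w_i$. Since $\sum_i\Pi_{ii}^2\le M_n$,
\[
E[|\Pi\xi|^2\,|\,\mathcal F]=\sum_i\Pi_{ii}E[|\xi_i|^2|w_i]\le\Big(M_n\sum_iE[|\xi_i|^4|w_i]\Big)^{1/2}=o_p(n).
\]
So $|\Pi\xi|=o_p(\sqrt n)$, and likewise $|\Pi\varepsilon|=o_p(\sqrt n)$. By the law of large numbers and Cauchy--Schwarz,
\[
\tfrac1nx'(I-\Pi)x=\Xi+\tfrac1n\boldsymbol\mu'(I-\Pi)\boldsymbol\mu+o_p(1),\qquad\tfrac1nx'(I-\Pi)(\boldsymbol\lambda+\varepsilon)=o_p(1).
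\]
Assumption 2 gives $\tilde\beta\to_p\beta$. Finally,
\begin{equation}\label{lam}
\tilde\lambda-\boldsymbol\lambda=-(I-\Pi)\boldsymbol\lambda+\Pi\varepsilon-\Pi x(\tilde\beta-\beta)
\end{equation}
has norm $o_p(\sqrt n)$. $\square$

\subsection{Proof of Lemma 3}

The proof uses an inverse function theorem with errors. Its constants do not depend on dimension, which matters because it is applied in $\mathbb R^n$. The symbol $\partial$ denotes the derivative, and higher derivatives are normed as multilinear maps.

\stmt{Lemma A1} Let $\Psi$ and $\varphi$ be smooth maps from a finite-dimensional inner product space into two others. Suppose their derivatives of orders $1,\dots,q+1$ are bounded by $C_0$ on a convex set $\Omega$, where $q\geq1$. Let finitely many points $\chi_i\in\Omega$ satisfy
\begin{equation}\label{inv}
\|\chi_i-\chi_j\|\le C_0\|\Psi(\chi_i)-\Psi(\chi_j)\|,\qquad\|\theta\|\le C_0\|\partial\Psi(\chi_i)\theta\|\ \text{ for all }\theta .
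\end{equation}
Let $\{\zeta_i\}$ have diameter at most $h\le1$, and set $\rho_i:=\|\zeta_i-\Psi(\chi_i)\|$. Then there is a polynomial map $\Theta$ of degree at most $q^q$ such that
\[
\|\Theta(\zeta_i)-\varphi(\chi_i)\|\le C(h^{q+1}+\rho_i)\quad\text{for all }i,
\]
where $C$ depends only on $C_0$ and $q$.

\medskip\noindent
\textbf{Proof of Lemma A1}: Let the index $0$ minimize $\rho_i$. By \eqref{inv}, $\|\chi_i-\chi_0\|\le C_0(h+2\rho_i)$. If $\rho_0>h$, the constant $\Theta=\varphi(\chi_0)$ works.

Otherwise, translate so that $\chi_0$, $\Psi(\chi_0)$, and $\varphi(\chi_0)$ are zero. Then $\|\zeta_i\|\le2h$ for all $i$. Let $\Psi_q$ and $\varphi_q$ be the Taylor polynomials of degree $q$ at zero. Let $J$ be a left inverse of $\partial\Psi(0)$ with norm at most $C_0$. The polynomial $g(\chi):=\chi-J\Psi_q(\chi)$ has no constant or linear term. It is therefore $O(h)$-Lipschitz on any ball of radius $O(h)$ about zero. Define
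\[
\Theta_0:=0,\qquad\Theta_{t+1}(\zeta):=J\zeta+g(\Theta_t(\zeta)),\qquad\Theta:=\varphi_q\circ\Theta_q .
\]
The degree of $\Theta$ is at most $q^q$. By induction, $\Theta_t(\zeta_i)=O(h)$ for $t\le q$.

If $\rho_i>h$, both $\Theta(\zeta_i)$ and $\varphi(\chi_i)$ are $O(\rho_i)$, as required. If $\rho_i\le h$, then $\chi_i=O(h)$, and Taylor's theorem gives $\chi_i=J\zeta_i+g(\chi_i)+O(h^{q+1}+\rho_i)$. So
\[
\|\Theta_{t+1}(\zeta_i)-\chi_i\|\le Ch\|\Theta_t(\zeta_i)-\chi_i\|+C(h^{q+1}+\rho_i).
\]
The initial error is $O(h)$, so $\Theta_q(\zeta_i)-\chi_i=O(h^{q+1}+\rho_i)$. Taylor's theorem for $\varphi$ finishes the proof. $\square$

\bigskip\noindent
\textbf{Proof of Lemma 3}: It suffices to prove the bounds for all small $\epsilon$, with constant factors that may depend on $\epsilon$.

\emph{Step 1: separation in the sample.} For some $c_0>0$, with probability approaching one,
\begin{equation}\label{sep}
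\frac1n\sum_t\inf_s\big(\nabla_uF(u,w_t,s)\cdot\theta\big)^2\ge c_0^2|\theta|^2,\qquad d_n(u,u')\ge c_0|u-u'|
\end{equation}
for all $u,u'\in W$ and all $\theta$. To see the first bound, take $|\theta|=1$. The summands are bounded and uniformly Lipschitz in $(u,\theta)$. The average thus converges uniformly on a compact set to a continuous function, which is positive by Assumption 4(ii).

Taylor's theorem then gives $d_n(u,u')\ge c_0|u-u'|-C|u-u'|^2$. This proves the second bound near the diagonal, after reducing $c_0$. Away from the diagonal, $d_n$ converges uniformly to $d$, which is continuous and positive there.

The rest of the proof is deterministic. Suppose that \eqref{sep} and the bound of Lemma 1 hold and that $n$ is large. In particular, $\sum_ie_i^2\le Cn^{1/3}\log^4n$.

\emph{Step 2: the best-response equation.} Use $B$, $N$, and $\Pi_0$ from the proof of Lemma 2. Give $\mathbb R^\kappa\times\mathbb R^n$ the norm $(|u|^2+\|p\|^2)^{1/2}$, and define
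\[
\Omega:=\operatorname{conv}(W)\times[0,1]^n,\qquad\chi_i:=(w_i,P_i),\qquad R(u,p):=p-B(u,p).
\]
By \eqref{lip}, $\|R(\chi_i)\|=\|B(w_i,D_i)-B(w_i,P_i)\|\le Le_i$.

Each $S_{j,l}(p)$ is the diagonal of a multilinear form. The form's value at $p^1,p^2,\dots$ is at most $\prod_a(n^{-1}\sum_t|p^a_t|)\le\prod_a\|p^a\|$ in absolute value. By the chain rule, the derivatives of each order of $B(u,p)_j$ are bounded on $\Omega$, uniformly in $j$ and $n$. Since $\|\cdot\|$ is at most the maximum norm, the same is true of $R$. It is also true of $\lambda(u,s(p))$.

Take two points $(u,p)$ and $(u',p')$ of $W\times[0,1]^n$, and write $\Delta$ for differences between them. Then
\[
\Delta p-\Delta R=[B(u,p)-B(u',p)]+[B(u',p)-B(u',p')].
\]
By \eqref{sep} and smoothness, the first bracket has norm between $c_0|\Delta u|$ and $C|\Delta u|$. The second has norm at most $LN(\Delta p)$. With \eqref{squeeze}, this gives
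\begin{equation}\label{two}
\|\Delta p\|\le C\big(|\Delta u|+\|\Pi_0\Delta p\|+\|\Delta R\|\big),\qquad|\Delta u|\le C\big(\|\Delta p\|+\|\Delta R\|\big).
\end{equation}
The same inequalities hold when $(\Delta u,\Delta p)$ is an arbitrary direction and $\Delta R$ is the derivative of $R$ at $\chi_i$ in that direction. Indeed, $c_0|\Delta u|\le\|\partial_uB\,\Delta u\|\le C|\Delta u|$ by \eqref{sep}. The bound $\|\partial_pB\,\Delta p\|\le LN(\Delta p)$ follows from \eqref{lip} in the interior of the cube, and by continuity on its boundary. Hence both
\[
\Psi_1(u,p):=(u,\Pi_0p,R(u,p))\qquad\text{and}\qquad\Psi_2(u,p):=(p,R(u,p))
\]
satisfy \eqref{inv} at the points $\chi_i$.

\emph{Step 3: $P$ is nearly of low rank.} Let $\zeta_i:=(w_i,\Pi_0P_i,0)$, so that $\|\zeta_i-\Psi_1(\chi_i)\|\le Le_i$. These points lie in a bounded subset of a space of dimension at most $\kappa+K$. Split them into at most $Cn^\epsilon$ sets of diameter at most $h=n^{-\epsilon/(\kappa+K)}$. Choose a fixed $q$ with $h^{q+1}\le n^{-1/2}$.

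On each set, apply Lemma A1 with $\Psi_1$ and $\varphi(u,p)=p$, and put $P^*_i:=\Theta(\zeta_i)$. A polynomial map of bounded degree in $\kappa+K$ variables takes values in a subspace of bounded dimension. The matrix $P^*$ with these rows thus satisfies
\[
\rank P^*\le Cn^\epsilon,\qquad|P-P^*|^2\le Cn\Big(1+\sum_ie_i^2\Big)\le Cn^{4/3}\log^4n .
\]
With Lemma 1, this gives $\|D-P^*\|_{\op}<T_n$. By Weyl's inequality for singular values, $r\le\rank P^*\le Cn^\epsilon$. Since $\epsilon$ is arbitrary, $q_n$ eventually exceeds any fixed integer.

Let $\hat P:=\sum_{t\le r}\omega_t\psi_t\psi_t'$. Its row $\hat P_i$ is a linear function of $\hat z_i$, and $\|\hat P_i-\hat P_j\|=|\hat z_i-\hat z_j|$. The matrix $\hat P-P^*$ has rank at most $Cn^\epsilon$ and spectral norm at most $2T_n$. So the numbers $\bar e_i:=e_i+\|\hat P_i-P_i\|$ satisfy
\begin{equation}\label{noise}
\sum_i\bar e_i^2\le Cn^{2a-1+\epsilon}.
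\end{equation}

\emph{Step 4: the groups are polynomially small.} For small $\epsilon$ there is a $\nu>0$ with $2a-1+\epsilon+2\nu<b$ and $\nu(\kappa+K)<b$. By \eqref{noise}, only $o(M_n)$ agents have $\bar e_i>n^{-\nu}$. Make each of them a singleton. Split the others into $O(n^{\nu(\kappa+K)})=o(M_n)$ sets on which $(w_i,z_i)$ has diameter at most $n^{-\nu}$. By Lemma 2(i) and $\bar d(u,u')\le C|u-u'|$, the rows $\hat P_i$ have diameter at most $Cn^{-\nu}$ on each set. By \eqref{far}, every group formed by the estimator has diameter at most $h:=Cn^{-\nu}$.

\emph{Step 5: approximation within groups.} Choose a fixed $q$ with $\nu(q+1)>1/2$. On each group, apply Lemma A1 with $\Psi_2$, $\zeta_i:=(\hat P_i,0)$, and $\varphi(u,p):=(\lambda(u,s(p)),\mu(u))$. Here $\rho_i\le C\bar e_i$. By \eqref{lip}, $|\lambda_i-\lambda(w_i,s(P_i))|\le Ce_i$. So on each group a polynomial in $\hat z_i$ of degree at most $q^q\le q_n$ approximates $(\lambda_i,\mu(w_i))$ with error at most $C(n^{-1/2}+\bar e_i)$. These piecewise polynomials are in the range of $\Pi$. Summing the squared errors and using \eqref{noise} completes the proof. $\square$

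\subsection{Proof of Proposition 3 and Corollary 1}

\textbf{Proof of Proposition 3}: There are at most $(r+1)^{q_n}$ monomials per group, so $\rank\Pi\le M_nn^c=o(n)$. Since $2a-1<1/2$, Lemma 3 gives
\begin{equation}\label{quarter}
|(I-\Pi)\boldsymbol\lambda|+|(I-\Pi)\boldsymbol\mu|=o_p(n^{1/4}).
\end{equation}
Condition on $\mathcal F$ as in the proof of Proposition 2. The pairs $(\xi_i,\varepsilon_i)$ are independent and centered, with bounded fourth moments and $E[\xi_i'\varepsilon_i|\mathcal F]=0$. Hence
\[
E\Big[\sum_i|(\Pi\xi)_i|^4\,\Big|\,\mathcal F\Big]\le C\sum_i\Big(\sum_j\Pi_{ij}^2\Big)^2\le C\rank\Pi ,
\]
and the same bound holds for $\Pi\varepsilon$. Now $\hat x-\xi=(I-\Pi)\boldsymbol\mu-\Pi\xi$. With \eqref{quarter}, this gives
\begin{equation}\label{fourth}
\frac1n\sum_i|\hat x_i-\xi_i|^4\to_p0 ,
\end{equation}
and so $\hat\Xi\to_p\Xi$.

Next, $\sqrt n(\hat\beta-\beta)=\hat\Xi^{-1}n^{-1/2}\hat x'(\boldsymbol\lambda+\varepsilon)$, and
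\[
\hat x'(\boldsymbol\lambda+\varepsilon)=\xi'\varepsilon-\xi'\Pi\varepsilon+\boldsymbol\mu'(I-\Pi)\varepsilon+\xi'(I-\Pi)\boldsymbol\lambda+\boldsymbol\mu'(I-\Pi)\boldsymbol\lambda .
\]
The conditional second moments of the second, third, and fourth terms are at most $C\sum_{i,j}\Pi_{ij}^2=C\rank\Pi$, $C|(I-\Pi)\boldsymbol\mu|^2$, and $C|(I-\Pi)\boldsymbol\lambda|^2$. These terms are therefore $o_p(\sqrt n)$. So is the last term, by \eqref{quarter} and Cauchy--Schwarz. This proves the expansion, and the central limit theorem for i.i.d.\ variables gives the limit.

The residuals satisfy $\hat\varepsilon-\varepsilon=(I-\Pi)\boldsymbol\lambda-\Pi\varepsilon-\hat x(\hat\beta-\beta)$. The bounds above give $n^{-1}\sum_i(\hat\varepsilon_i-\varepsilon_i)^4\to_p0$. With \eqref{fourth}, H\"older's inequality and the law of large numbers give $\hat V\to_pV$.

Finally, apply the decomposition \eqref{lam} to $\hat\lambda$. The squared norms of its three terms are $O_p(n^{2a-1+\epsilon})$, $O_p(n^{b+c})$, and $O_p(1)$. The rate follows because $2a-1<b$. $\square$

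\bigskip\noindent
\textbf{Proof of Corollary 1}: By \eqref{stable}, $\inf F>0$, and Hoeffding's inequality, every degree is at least $n/C$ with probability approaching one. Work on this event, which belongs to $\mathcal F$. The vector
\[
\bar y:=E[y|\mathcal F]=(I-\gamma_2G)^{-1}(\boldsymbol\mu\beta+G\boldsymbol\mu\gamma_1+\boldsymbol\lambda)
\]
has bounded entries. Solving the model gives
\[
y=x\beta+\big[\boldsymbol\lambda+G(\boldsymbol\mu\gamma_1+\bar y\gamma_2)\big]+\varepsilon+H\zeta ,
\]
where $H:=G(I-\gamma_2G)^{-1}$ and $\zeta:=\xi(\gamma_1+\beta\gamma_2)+\varepsilon\gamma_2$.

The $i$th entry of $G(\boldsymbol\mu\gamma_1+\bar y\gamma_2)$ is a constant times the ratio of two statistics of the form \eqref{stat}. Their weights are $\mathcal F$-measurable, and the denominator is bounded away from zero. After appending them to $s_i$, the bracketed vector is a social influence term that satisfies Assumption 4.

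It remains to handle $H\zeta$. Every power $G^t$, $t\ge1$, has entries at most $C/n$, so $|H_{ij}|\le C/n$. Conditional second moments then give $|H\zeta|=O_p(1)$ and $\xi'H\zeta=O_p(1)$. By \eqref{fourth}, $\hat x'H\zeta=o_p(\sqrt n)$, so the expansion of $\hat\beta$ is unchanged. The residuals gain a term of norm $O_p(1)$, which does not affect the limit of $\hat V$. $\square$

\end{document}
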